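\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\Av}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\title{A Probabilistic Connection for Bidding Games with Many Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bidding game, a token travels through a graph and an auction decides in each turn who moves it. For two players with equal budgets, Richman bidding replaces a fair coin: a player can force every reachability objective that she would miss with probability less than $1/2$ if the mover were chosen at random. We ask how much of this survives with $n$ players of equal standing. The \emph{risk} of an objective is the probability that a player misses it, under optimal play, when she gets each move with probability $1/n$ and an adversary gets the other moves. A union bound handles risks below $1/n$, and we show that Richman bidding with equal splitting, poorman bidding, and flat-rate taxman bidding cannot go beyond $O(1/n)$.

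Our main result is that the true bound does not decay with $n$. For every $n$ we give an explicit highest-bid-wins mechanism under which each player can force every Borel objective of risk less than $1/5$, on every graph of finite out-degree, with a deterministic strategy and against all the other players together. For $n\ge 6$ the mechanism is Richman bidding with a progressive tax. For every $q<1/e$ and all sufficiently large $n$, a second mechanism does the same for all risks below $q$. The constant $1/e$ is optimal as $n\to\infty$. Neither mechanism depends on the graph or on the objectives.
\end{abstract}

\section{Introduction}
Games on graphs describe ongoing interactions. A token is moved along the edges of a graph, and each participant cares about the infinite path that it traces. A \emph{mode of moving} says who gets to move when. One impartial mode is to draw the mover at random in each turn, which gives guarantees that hold with some probability. Another is \emph{bidding}: the players hold budgets of an artificial currency and the right to move is auctioned. Here the guarantees hold on every play.

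For two players these modes are closely related. In \emph{Richman bidding} the higher bidder moves and hands her bid to her opponent. Lazarus et al.~\cite{LLPU96,LLPSU99} proved that the fraction of the money that a player needs in order to reach a target equals the probability that she misses it in the \emph{random-turn game}, where a fair coin selects the mover. Avni, Henzinger, and Chonev~\cite{AHC19} introduced bidding games of infinite duration and extended this \emph{probabilistic connection} to strongly-connected mean-payoff games. They interpret their strategies as a de-randomization of the coin.

The applications proposed in~\cite{AHC19} include processes that compete for a scheduler, scrip systems, and ongoing auctions. All of these have many participants. We study whether bidding can de-randomize the uniform choice of a mover among $n$ players, for arbitrary objectives.

Define the \emph{risk} of an objective as the probability that a player fails to achieve it when she gets each move with probability $1/n$, an adversary gets the remaining moves, and both play optimally. A bidding mechanism \emph{tolerates risk $q$} if every player can force every objective of risk less than $q$, whatever the graph is and whatever the other players do. Let $q_n$ be the supremum of the risks that mechanisms for $n$ players tolerate.

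\begin{example}\label{ex:name}
In each of the first $n-1$ turns, the mover names one of the $n$ players. The objective of Player~$i$ is to be named. When turns are random she names herself at the first opportunity, so her risk is $(1-1/n)^{n-1}$. Some player is never named. Hence no mechanism gives all the players winning strategies, and $q_n\le(1-1/n)^{n-1}$. The bound is $1/2$ for $n=2$ and tends to $1/e$. The example is adapted from~\cite[Proposition~3]{BFHN24}.\hfill$\qed$
\end{example}

The natural lower bound is much smaller. If all $n$ players have risk below $1/n$, then by a union bound they all succeed together with positive probability. Correspondingly, Richman bidding in which the winning bid is split equally among the losers tolerates risk $1/n$. The other classical rules do not help. In \emph{poorman} bidding the winner pays a bank, and in \emph{taxman} bidding the bank receives a fixed part of the payment~\cite{LLPSU99}. We show in Proposition~\ref{prop:flat} that equal splitting tolerates at most $3/(n+2)$, and that a fixed positive tax rate tolerates no positive risk at all.

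We show that it is Example~\ref{ex:name}, and not the union bound, that gives the right answer. For Borel objectives on graphs of finite out-degree we prove
\[
q_n\ \ge\ \frac15\quad\text{for every } n\ge2,\qquad\text{and}\qquad \lim_{n\to\infty}q_n=\frac1e .
\]
Thus a process that meets its specification with probability above $4/5$ under a uniformly random scheduler, against hostile competitors, can meet it with certainty under a bidding scheduler. This holds for any number of processes, and for all of them at once, although under the random scheduler a constant fraction of them may fail.

The first bound (Theorem~\ref{thm:fifth}) comes from a simple new rule, a \emph{progressive tax}. Normalize the average budget to $1$. A winning bid $b$ is taxed at rate $\min\{2b/3,1\}$, so small bids are treated almost as in Richman bidding and large bids as in poorman bidding. We use this rule for $n\ge6$; for smaller $n$ no tax is needed. The proof attaches to each budget $u$ a risk $h(u)<1$ that this budget covers. In Richman bidding $h$ is linear. Ours is S-shaped, and the tax lets the convexity of $h$ at the poor players pay for its concavity at the rich ones.

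The limit $1/e$ (Theorem~\ref{thm:limit}) is the harder result. We first show that, for every $n$, the number $q_n$ is determined by a game in which a referee must keep $n$ budgets below $1$. We then give the referee a potential function, which compares the distribution of the budgets with mixtures of the tight configurations from Example~\ref{ex:name}. The gradient of the potential puts a price on each bid, and the most expensive bid wins.

\paragraph*{Results on bidding games with many players.}
Auction-based scheduling~\cite{AMS24} composes two independently designed policies by letting them bid for control. Games with more than two players were considered only recently. Avni and Murra~\cite{AM26} study discrete budgets. Brice et al.~\cite{BGH26} study continuous budgets and bounded-horizon objectives, under rules that include equal splitting and poorman bidding, and observe that winning is no longer described by a single threshold. These works concern determinacy, equilibria, and algorithms for a given game. The closest general guarantee that we know of is a union bound. Ashkenazi-Golan et al.~\cite[Theorem~4.1]{AFPS22} show, for games with simultaneous moves, that $n$ objectives have a common play when their minmax values sum to more than $n-1$.

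\paragraph*{Further related work.}
Probabilistic connections for two-player strongly-connected mean-payoff games under poorman and taxman bidding are proved in~\cite{AHI18,AHZ19}. Bidding has been used to obtain fair allocations of goods, with ordinal guarantees for two players~\cite{MKT18} and with approximate shares for many additive players~\cite{BEF21}.

The static counterpart of our question is the feasibility of the \emph{quantile shares} of Babichenko, Feldman, Holzman, and Narayan~\cite{BFHN24}. There, each player has a fixed monotone valuation of her own bundle, and one asks only whether a good allocation exists. They derive the constant $1/(2e)$ from the rainbow Erd\H{o}s matching conjecture. Jain, Mizgerd, and Ravichandran~\cite{JMR26} improve the conditional constant to $1/e$ and prove an unconditional result for a thinned benchmark. See~\cite{CSW26,EMC26} for recent work on the matching conjectures. Such existence statements do not give our results. In a graph game, what a player needs next depends on everything that the others have done. Moreover, the mechanism must award each move immediately, without seeing the game, and must protect a player from coalitions. Allocation of goods is a special case, which we discuss in Section~\ref{sec:remarks}.

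The constant $1/e$ also appears in Feige's conjecture on sums of independent variables~\cite{Fei06}, which was recently proved~\cite{FHW26,NW26,Lin26}. We do not use these results. One step of our proof (Step~1 of Lemma~\ref{lem:continuum}) relates a lower-tail probability to the mean deficit on that tail. For independent sums, a bound between these two quantities appears in~\cite[Lemma~3.3]{CSW26}. Our potential combines two familiar ideas: steering by the normal to a convex set, as in Blackwell's approachability theorem~\cite{Bla56}, and regularizing by a logarithmic, entropy-like penalty.

\section{Preliminaries}
A game is played on a finite or countable directed graph with an initial vertex $v_0$. Every vertex has a finite, non-empty set of neighbors. All paths start in $v_0$. There are $n\ge2$ players, and throughout the paper
\[p=1/n .\]
We write $r_+=\max\{r,0\}$ and $r_-=\max\{-r,0\}$.

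\paragraph{Mechanisms.}
A \emph{mechanism} maintains a public state, typically a vector of budgets. In each turn the players simultaneously submit bids, from sets that depend on the state. The mechanism selects a winner and updates its state, and the winner moves the token to a neighbor of the current vertex. A mechanism may depend on $n$, but not on the graph or the objectives. Where we let the highest bid win, our results hold for every way of breaking ties.

\paragraph{Strategies and objectives.}
A \emph{strategy} maps each history of bids, winners, and vertices to a bid and to a neighbor to move to in case of a win. An \emph{objective} is a Borel set $O$ of infinite paths. Examples are reachability objectives, parity objectives, and bounds on the mean payoff. A player can \emph{force} $O$ if she has a strategy under which the path is in $O$ for all behaviors of the other players.

\paragraph{Random-turn games.}
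In the \emph{random-turn game} with bias $p$, a protagonist plays against an adversary. In each turn, independently, the protagonist moves with probability $p$ and the adversary moves otherwise. The \emph{value} of $O$ is the supremum of the probabilities of $O$ that the protagonist can guarantee.

\begin{definition}[\bf Tolerated risk]
The \emph{risk} $\Risk_n(O)$ is one minus the value of $O$ in the random-turn game with bias $1/n$. A mechanism for $n$ players \emph{tolerates risk $q$} if, on every graph, every player can force every objective $O$ with $\Risk_n(O)<q$. We let $q_n$ be the supremum of the numbers $q$ that some mechanism tolerates.
\end{definition}

The next lemma turns an objective into a numerical invariant, which plays the role of the threshold budgets of two-player games. It rests on a theorem of Martin~\cite[Theorem~5]{Mar98}; see also~\cite[Theorem~3.1]{AFPS22}. The theorem states that in a two-player zero-sum game with simultaneous moves, finite action sets, and perfect monitoring, the value of a Borel winning set is the supremum of the values of its closed subsets.

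\begin{lemma}\label{lem:risk}
If $\Risk_n(O)<q$, then there is a function $f$ from finite paths to $[0,1]$ with the following properties.
\begin{enumerate}
\item $f(v_0)<q$.
\item $f(w)=pf^-(w)+(1-p)f^+(w)$, where $f^-(w)$ and $f^+(w)$ are the minimum and the maximum of $f$ over the one-step extensions of $w$.
\item An infinite path all of whose prefixes satisfy $f<1$ belongs to $O$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the simultaneous-move game in which, in each turn, both sides announce a residue modulo $n$ and a neighbor. The protagonist's neighbor is used if the residues sum to $0$, and the adversary's neighbor is used otherwise. Either side can turn this into the random-turn game by drawing its residues uniformly. So the value of $O$ exceeds $1-q$, and by Martin's theorem so does the value of a closed set of plays whose paths lie in $O$. The space of plays is compact, so these paths form a closed set $O'\subseteq O$.

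Let $f_0(w)=0$ if $w$ is a prefix of a path in $O'$, and $f_0(w)=1$ otherwise. Let $f_{k+1}=pf_k^-+(1-p)f_k^+$. The functions $f_k$ increase to a limit $f$, which satisfies Property~2 because the out-degrees are finite. By drawing uniform residues and playing by backward induction, the adversary makes the path miss $O'$ with probability at least $f_k(v_0)$, for any $k$. This gives Property~1. Property~3 holds because $f\ge f_0$ and $O'$ is closed.
\end{proof}

\section{Taxed Bidding}\label{sec:tax}
We define a family of mechanisms that contains the classical ones. We show that its classical members tolerate little risk, and then exhibit a member that tolerates a constant risk.

A \emph{tax schedule} is a continuous function $\tau:[0,\infty)\to[0,1]$. Every player starts with budget $1$. The highest bidder wins and pays her bid $b$. The amount $(1-\tau(b))b$ is divided equally among all $n$ players. The amount $\tau(b)b$ is divided in proportion to the budgets at the start of the turn. So a player with budget $u$ ends the turn with
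\begin{equation}\label{eq:update}
u^+(b)=u+pb\big(1+\tau(b)(u-1)\big)\quad\text{if she loses},\qquad u^-(b)=u^+(b)-b\quad\text{if she wins}.
\end{equation}
A bid $b\ge0$ is legal if $u^-(b)\ge0$. In particular every $b\le u$ is legal. The budgets stay non-negative and sum to $n$, and $u^-(b)\le u\le u^+(b)$.

Dividing money in proportion to the budgets is the same as giving it to a bank and renormalizing. Indeed, after we divide the new budgets by $1+p\tau b$, the winner has paid $b(1-p+p\tau)/(1+p\tau b)$ and each loser has received $bp(1-\tau)/(1+p\tau b)$. Thus, up to an increasing reparametrization of the bids, $\tau\equiv0$ is Richman bidding with equal splitting, $\tau\equiv1$ is poorman bidding, and the other constant schedules are the taxman rules.

\subsection{Flat tax rates}
\begin{proposition}\label{prop:flat}
The schedule $\tau\equiv0$ does not tolerate any risk $q>3/(n+2)$. A constant schedule $\tau>0$ does not tolerate any risk $q>0$.
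\end{proposition}
\begin{proof}
The graph has vertices $0$ and $1$ and all four edges. Let $\chi_k$ be the vertex chosen in turn $k$, and let $W_k=\sum_{j\le k}(\chi_j-p)$. If the protagonist of the random-turn game always moves to $1$, then $W_k$ is bounded from below by a random walk whose steps are $1-p$ and $-p$ and have mean $0$.

In the bidding game, let $1+x$ be the budget of Player~1. Her richest opponent bids some $b$, the others bid $0$, and all of them move to $0$ when they win. By~\eqref{eq:update}, and since a higher winning bid does not leave the winner with more money, the next value of $x$ satisfies
\begin{equation}\label{eq:flat}
x'\le(1+p\tau b)x+b(p-\chi).
\end{equation}
Every $b\le1/2$ is legal as long as $x\le(n-1)/2$.

Let $\tau=0$. The objective is that $W_k$ exceeds $2$ before it drops below $-(n-1)$. By optional stopping, its risk is at most $3/(n+2)$. The opponents bid $1/2$ as long as $W_k\ge-(n-1)$. By~\eqref{eq:flat} we have $-1\le x\le-W_k/2$ during this time. So the bids are legal and $W_k\le2$, and Player~1 loses.

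Let $\tau>0$ and $q>0$. The objective is that $W_k\ge1$ for some $k\le K$, and that $\liminf_k W_k/k\ge0$. For large $K$ its risk is below $q$. The opponents first bid a small constant $b$. For $k\le K$, Inequality~\eqref{eq:flat} gives $x\le-bW_k+O_K(b^2)$. So if $b$ is small enough and $W_k\ge1$ for some $k\le K$, then at that time $x\le-2\eta$, where $\eta=b/4$. From then on, the opponents bid $\alpha y$, where $y=-x-\eta$ and $\alpha=p\tau\eta/2$. By~\eqref{eq:flat},
\[y'\ge y\big(1+\alpha(\chi-p+p\tau\eta)\big)>0 .\]
Since $\ln(1+r)\ge r-r^2$ for $|r|\le1/2$, the quantity $\ln y$ grows by at least $\alpha(\chi-p+\alpha)$ in each turn. But $y\le1$. Hence $\limsup_k W_k/k\le-\alpha$, and Player~1 loses.
\end{proof}

\subsection{A progressive tax}
\begin{theorem}\label{thm:fifth}
For $n\ge6$, the schedule $\tau(b)=\min\{2b/3,\,1\}$ tolerates risk $1/5$. For every $n\ge2$, the schedule $\tau\equiv0$ tolerates risk $1/n$. Hence $q_n\ge1/5$ for every $n\ge2$.
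\end{theorem}

A player will maintain the invariant $f\le h(u)$, where $u$ is her budget and $f$ is the function from Lemma~\ref{lem:risk}. The following lemma says what we need from $h$.

\begin{lemma}\label{lem:cover}
Fix a tax schedule. Let $h:\mathbb R\to[0,\infty)$ be continuous, with $h=0$ on $(-\infty,0]$ and $h<1$ on $[0,n]$. Suppose that
\begin{equation}\label{eq:cover}
(1-p)\,h(u^+(b))+p\,h(u^-(b))\ \ge\ h(u)\qquad\text{for all } u\in[0,n]\text{ and } b\ge0 .
\end{equation}
Then the schedule tolerates risk $h(1)$.
\end{lemma}
\begin{proof}
Let $\Risk_n(O)<h(1)$ and take $f$ from Lemma~\ref{lem:risk}. It suffices to maintain $f\le h(u)$, which holds initially. Suppose it holds before some turn. The set
\[A=\{b\ge0:\ u^-(b)\ge0\text{ and }h(u^-(b))\ge f^-\}\]
is closed and contains $0$. If the player wins with a bid in $A$, she moves so that the new value of $f$ is $f^-$, and the invariant is preserved.

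If $A$ is unbounded, then $u=n$ by~\eqref{eq:update}. The other players can only bid $0$, and she wins with any positive element of $A$. Otherwise she bids $\max A$. Suppose she loses to a bid $b\ge\max A$. Then $h(u^-(b))\le f^-$. This is immediate for $b>\max A$ and follows by continuity for $b=\max A$. By~\eqref{eq:cover},
\[(1-p)h(u^+(b))\ge f-pf^-=(1-p)f^+ .\]
So the invariant is preserved wherever the winner moves.
\end{proof}

\noindent{\bf The shape of $h$.}
For small $b$, Inequality~\eqref{eq:cover} reads approximately
\[\tau(b)(u-1)h'(u)+\tfrac12(1-p)\,b\,h''(u)\ge0 .\]
A bounded increasing function must be concave somewhere, and there the player needs income from the tax. This income is taken from the players with $u<1$, who can afford the loss only if $h$ is convex there and $\tau(b)=O(b)$. This suggests a rate proportional to the bid, and an S-shaped $h$. Let $u_0=11/6$ and $C=\frac32u_0^2=121/24$. We take $h=H/5$, where
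\[
H(u)=\begin{cases}0&u\le0,\\ (u+u^2)/2&0\le u\le1,\\ (3u-1)/2&1\le u\le u_0,\\ 5-C/u&u\ge u_0.\end{cases}
\]
The function $H$ is continuous and non-decreasing. It is convex on $(-\infty,u_0]$ and concave on $[1,\infty)$. We have $H(1)=1$ and $H<5$. The two numerical facts that we use are
\begin{equation}\label{eq:num}
C>5\qquad\text{and}\qquad\tfrac23u_0(u_0-1)=\tfrac{55}{54}>1 .
\end{equation}

\begin{lemma}\label{lem:H}
Let $p\le1/6$ and $\tau(b)=\min\{2b/3,1\}$. Then $H$ satisfies~\eqref{eq:cover}.
\end{lemma}
\begin{proof}
We write $u^\pm$ for $u^\pm(b)$. Inequality~\eqref{eq:cover} is equivalent to
\begin{equation}\label{eq:cover2}
H(u^+)-H(u)\ge p\big(H(u^+)-H(u^-)\big),
\end{equation}
and it certainly holds if $H(u^+)\ge H(u)/(1-p)$.

\medskip\noindent\emph{Case 1: $b\ge3/2$.} Here $u^+=(1+pb)u\ge\tilde u$, where $\tilde u=(1+3p/2)u\le5u/4$.

If $u\le1$, then convexity and $H(0)=0$ give $H(\tilde u)\ge(1+3p/2)H(u)\ge H(u)/(1-p)$.

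If $1\le u\le u_0$, then by concavity the slope of $H$ over $[u,\tilde u]$ is at least its slope over $[u_0,5u_0/4]$, which is $6/5$. Since $H(u)\le3u/2$, we get $H(\tilde u)-H(u)\ge\frac65pH(u)\ge pH(u)/(1-p)$.

If $u\ge u_0$, then $H(u^+)-H(u)=pbC/u^+$. So it suffices to show that $H(x)\ge H(u^+)-(u^+-x)C/u^+$ for all $x\le u^+$. The right-hand side equals $5-C+(x-1)C/u^+$, which is negative for $x\le1$. On $[1,u^+]$ the inequality holds at both endpoints, and hence throughout by concavity.

\medskip
In the remaining cases $b\le3/2$. We write $k=1+\frac23b(u-1)$, so that $u^+=u+pbk$, and
\[m=(1-p)u^++pu^-=u+\tfrac23pb^2(u-1).\]

\noindent\emph{Case 2: $b\le3/2$ and $u\le1$.} Here $u^+\le u+pb\le5/4$.

Suppose $u^-<-1$. Then $b>1$ and $u<1/2$. The product $bk$ is concave in $b$, and it is at least $4u/3$ for $b=1$ and for $b=3/2$. So $u^+\ge(1+4p/3)u$, and convexity gives $H(u^+)\ge(1+4p/3)H(u)\ge H(u)/(1-p)$.

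Suppose $u^-\ge-1$, and let $P(x)=(x+x^2)/2$. Then $H(u^-)\ge P(u^-)$ and $H(u^+)=P(u^+)-\frac12(u^+-1)_+^2$. Moreover, $(1-p)P(u^+)+pP(u^-)=P(m)+\frac12p(1-p)b^2$ and $P(m)\ge P(u)+(u+\frac12)(m-u)$. So the left-hand side of~\eqref{eq:cover} exceeds $H(u)$ by at least
\[
pb^2\Big(\tfrac{5}{12}-\tfrac23\big(u+\tfrac12\big)(1-u)\Big)-\tfrac12(u^+-1)_+^2 .
\]
If $u^+\le1$, this is non-negative because $(u+\frac12)(1-u)\le9/16$. If $u^+>1$, then $u>3/4$. The first term is then at least $\frac5{24}pb^2$, while $\frac12(u^+-1)^2\le\frac12p^2b^2\le\frac1{12}pb^2$.

\medskip\noindent\emph{Case 3: $b\le3/2$ and $u\ge1$.} Let $L(x)=(3x-1)/2$ for $x\le u_0$, and $L(x)=(3x-1)/2-\frac32(x-u_0)^2/x$ for $x\ge u_0$. Then $L\le H$, with equality on $[1,\infty)$. So it suffices to prove~\eqref{eq:cover} for $L$. If $u^+\le u_0$, it follows from $m\ge u$. Assume then that $y=u^+-u_0$ is positive.

Suppose $u<u_0$. We need $m-u\ge(1-p)y^2/u^+$. As $k\le u$, we have $y\le pbu$ and $u_0<u^+\le5u/4$, so $u>4/3$. Therefore
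\[y^2/u^+\le p^2b^2u\le\tfrac16pb^2u\le\tfrac23pb^2(u-1)=m-u .\]

Suppose $u\ge u_0$, so that $L(u^+)-L(u)=Cpbk/(uu^+)$. If $u^-\ge u_0$, then $L(u^+)-L(u^-)=Cb/(u^-u^+)$, and~\eqref{eq:cover2} becomes $ku^-\ge u$. By~\eqref{eq:num}, $ku^-\ge u^-+b\ge u$. If $u^-<u_0$, then $L(u^+)-L(u^-)=\frac32(b-y^2/u^+)$, and~\eqref{eq:cover2} becomes
\[\tfrac23u_0^2(u-1)b^2+uy^2\ \ge\ b(uu^+-u_0^2).\]
By~\eqref{eq:num}, $\frac23u_0^2(u-1)\ge u$. So the left-hand side is at least $u(b^2+y^2)\ge2uby$. On the right, $uu^+-u_0^2=uy+u_0(u-u_0)\le2uy$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fifth}]
For $n\ge6$, apply Lemma~\ref{lem:cover} with $h=H/5$. For $\tau\equiv0$ we have $(1-p)u^++pu^-=u$. So for every $q<1/n$, the convex function $h(u)=qu_+$ satisfies the hypotheses of Lemma~\ref{lem:cover}.
\end{proof}

\section{An Asymptotically Optimal Mechanism}\label{sec:opt}
In this section we determine the limit of $q_n$.

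\begin{theorem}\label{thm:limit}
For every $q<1/e$ there is an $n_0$ such that, for every $n\ge n_0$, some mechanism for $n$ players tolerates risk $q$. Together with Example~\ref{ex:name}, this gives $\lim_{n\to\infty}q_n=1/e$.
\end{theorem}

We use a format in which budgets are measured directly in units of risk. In \emph{compensated bidding}, each player starts with budget $q$. In a turn, Player~$i$ has a budget $x_i$ and bids some $d_i\in[0,x_i]$, and a referee selects the winner. The new budget of Player~$i$ is
\[
x_i^-=x_i-d_i\quad\text{if she wins},\qquad x_i^+=x_i+\frac{d_i}{n-1}\quad\text{if she loses}.
\]
So a loser is compensated according to her own bid. We call $q$ \emph{safe} if the referee has a rule that keeps all budgets below $1$ forever, whatever the bids are. This format loses nothing, for any number of players.

\begin{proposition}\label{prop:safe}
If $q$ is safe, then compensated bidding with a suitable referee tolerates risk $q$. If $q$ is not safe, then no mechanism tolerates a risk greater than $q$.
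\end{proposition}
\begin{proof}
Let $q$ be safe, let $\Risk_n(O)<q$, and take $f$ from Lemma~\ref{lem:risk}. Player~$i$ bids $f-f^-$, and when she wins she moves so that the new value of $f$ is $f^-$. Since $f+(f-f^-)/(n-1)=f^+$, this maintains $f\le x_i<1$.

Let $q$ be unsafe. The referee's winning condition is closed, so by the Gale--Stewart theorem the bidders have a joint strategy that brings some budget to $1$ or more. The referee has $n$ choices in each turn, so the plays consistent with this strategy form a finite $n$-ary tree. Use this tree as the graph, with self-loops at the leaves. Let $O_i$ be the objective of ending in a leaf with $x_i<1$. If the protagonist of the random-turn game always moves to the $i$-th child, then $x_i$ is a non-negative supermartingale. Hence $\Risk_n(O_i)\le q$. No path satisfies all of $O_1,\dots,O_n$, so the players cannot all force their objectives.
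\end{proof}

It remains to show that a given $q\in(0,1/e)$ is safe for large $n$. Choose $\delta\in(0,1/10]$ such that $X=1+3\delta$ satisfies $qX<1/e$. Compensated bidding is invariant under scaling. So it suffices to start from the budgets $qX$ and keep all budgets below $X$. The interval $[1,X)$ will serve as an emergency reserve.

\subsection{The potential}
\noindent{\bf Constants.}
Fix $y_0\in(qX,1/e)$ and $\theta\in(0,1)$ with $(1-\theta)(\ln(1/y_0)-1)\ge3\theta$. Let
\[M=3+\ln(1/\theta),\qquad\kappa=e^{-M}/4,\qquad c=\theta\kappa^2/8 .\]
These depend only on $q$. We then choose positive numbers $\eps$, $\eta$, $\sigma$, and $p=1/n$ in this order, each sufficiently small in terms of $q$ and the earlier ones. The constant $\Lambda$ of Lemma~\ref{lem:regular} depends only on $\eps$. The notation $O(p)$ hides constants that may depend on $q,\eps,\eta,\sigma$. No constant depends on $n$, on the budgets, or on the bids.

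\medskip\noindent{\bf Reference distributions.}
Suppose that a fraction $t$ of the players have budget $e^{-t}$ and keep bidding all of it. Those who lose reach $1$ after about $tn$ turns, which is just enough time to let each of them win once. Our reference distributions are built from these tight situations. For $y\in(0,1]$ let $t(y)=\ln(1/y)$ and
\[\rho_y=t(y)\cdot(\text{unit mass at }y)+(1-t(y))\cdot(\text{uniform distribution on }[0,y]).\]
This measure has total mass $1$. It is a signed measure when $y<1/e$. Its tail function $Z_y(r)=\rho_y((r,\infty))$ equals $1-(1-t(y))r/y$ for $0\le r<y$, and $0$ for $r\ge y$. Thus
\[Z_y\ge0\qquad\text{and}\qquad\int_0^\infty Z_y=\frac{y(1+t(y))}2\le\frac12 .\]
With $Z_0=0$, the map $y\mapsto Z_y$ is continuous from $[0,1]$ to $L^1[0,\infty)$. For a probability measure $\pi$ on $[0,1]$, let
\[Z_\pi(r)=\theta(1-r)_+^2+(1-\theta)\int Z_y(r)\,\pi(dy).\]

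\noindent{\bf Comparing the budgets with a reference.}
Let $x\in[0,X)^n$. We spread Player~$i$ uniformly over $[x_i,x_i+\sigma]$. This gives a probability density $\omega$ supported in $[0,2]$, with tail function $z$:
\[\omega=\frac p\sigma\sum_i\mathbf 1_{[x_i,x_i+\sigma]},\qquad z(r)=\int_r^\infty\omega .\]
The \emph{slack} is the function $s=Z_\pi-z$. We reward slack by the concave function
\[
a(s)=\begin{cases}s/\eps&s\le\eps,\\1+\ln(s/\eps)&s\ge\eps,\end{cases}\qquad\text{so that}\qquad a'(s)=\frac1{\max\{s,\eps\}} .
\]
We also use the barrier $Q(r)=(r-1-2\delta)_+^2/\big(\eps(X-r)\big)$ on $[0,X)$. The \emph{potential} is
\[
\Phi(x)=\min_\pi F(x,\pi)+p\sum_iQ(x_i),\qquad\text{where}\qquad F(x,\pi)=1+\ln\frac1\eps-\int_0^\infty a(s(r))\,dr .
\]
The minimum exists because $a$ is Lipschitz and $\pi\mapsto Z_\pi$ is continuous from a weakly compact set to $L^1$. Let $\psi=1+\ln(1/\eps)-a$. This is the function $-\ln s$, continued by its tangent for $s\le\eps$. Since $s=-z$ on $[1,\infty)$,
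\begin{equation}\label{eq:F}
F(x,\pi)=\int_0^1\psi(s)+\frac1\eps\int_1^\infty s_- .
\end{equation}

\begin{lemma}\label{lem:start}
The initial vector $x=(qX,\dots,qX)$ satisfies $\Phi(x)\le M$.
\end{lemma}
\begin{proof}
Let $\pi$ be the unit mass at $y_0$. For $r<y_0$ we have $z(r)\le1$, and $Z_\pi(r)\ge1+\theta r$ by the choice of $\theta$. For $r\ge y_0$ we have $z(r)=0$, as $\sigma$ is small. So $s(r)\ge\theta r(1-r)^2$ on $[0,1]$. Now use~\eqref{eq:F}, the bound $\psi(s)\le-\ln s$, and $Q(qX)=0$.
\end{proof}

From now on we fix a vector $x$ with $\Phi(x)\le M$ and a minimizing $\pi$. Our goal is to select a winner so that the potential does not increase. We have $\psi(s)\ge s_-/\eps-s_+$ and $\int s_+\le\int Z_\pi\le1/2$. So~\eqref{eq:F} gives
\begin{equation}\label{eq:bounds}
\int_0^1\psi(s)\le M,\qquad\int_0^\infty s_-\le\eps(M+1),\qquad p\sum_iQ(x_i)\le M+1 .
\end{equation}

\noindent{\bf Prices.}
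The derivative of $F$ with respect to the density $\omega$ is the \emph{price function}
\[g(y)=\int_0^ya'(s(r))\,dr .\]
For $y\in[0,1]$ let $J(y)=\int g'Z_y$. This function is continuous. For $y\in(0,1]$, let
\[\varphi(y)=\frac1y\int_0^yrg'(r)\,dr ,\]
and let $\varphi(0)=0$. Then $J=g-(1-t)\varphi$ on $(0,1]$, and differentiating gives
\begin{equation}\label{eq:J}
J'(y)=t(y)\,\varphi'(y)=t(y)\big(g'(y)-\varphi(y)/y\big).
\end{equation}

\begin{lemma}\label{lem:regular}
Every point of $\supp\pi$ is positive and maximizes $J$. The slack $s$ is Lipschitz, with $s(0)=0$ and $s'\ge-2$. We have $g'=1/\eps$ on $[1,\infty)$. Moreover, $g'$ is Lipschitz, and there is a $\Lambda\ge1$, depending only on $\eps$, such that
\[\frac12\le g'\le\frac1\eps\qquad\text{and}\qquad-\Lambda(1+\omega)\le g''\le\Lambda\quad\text{almost everywhere}.\]
\end{lemma}
\begin{proof}
The derivative of $F$ as $\pi$ moves toward the unit mass at $y$ is $(1-\theta)\big(\int J\,d\pi-J(y)\big)$. It is non-negative for every $y$, so $\pi$ is supported on maximizers of $J$. On $[1/2,1]$ we have $s\le Z_\pi\le1$ and hence $g'\ge1$, so $J(1)\ge1/8$. On the other hand, $J(y)\le y(1+t(y))/(2\eps)$. So $\supp\pi$ is bounded away from $0$ in terms of $\eps$ alone.

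It follows that $Z_\pi$ is the tail function of the finite signed measure
\[\rho=\theta\cdot2(1-r)_+\,dr+(1-\theta)\int\rho_y\,\pi(dy),\]
that $s(0)=0$, and that $ds=\omega\,dr-\rho$. Write $\rho=\lambda+\beta(r)\,dr$, where $\lambda(dy)=(1-\theta)t(y)\pi(dy)$ collects the point masses. The measure $\lambda$ is non-negative and vanishes on $[1,\infty)$. Since $(1-t)e^t\le1$, we have $\beta\le2$. Also $\beta\ge-\Lambda_0$ for some $\Lambda_0$ that depends only on $\eps$.

We claim that $V(r)=s(r)+2r$ is non-decreasing. This function is right-continuous and has only downward jumps. Suppose that $V(r_1)>\xi>V(r_2)$ with $r_1<r_2$, and let $y=\sup\{r\in[r_1,r_2]:V(r)\ge\xi\}$. Then $y>0$, and $V(r)<\xi\le V(y-)$ for all $r$ slightly greater than $y$. As $dV\ge-\lambda$, the point $y$ lies in $\supp\pi\cap(0,1)$. So it is an interior maximum of $J$. Let $k(r)=\varphi(r)/r>0$, and note that $k'=(g'-2k)/r$. By~\eqref{eq:J}, maximality gives
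\[g'(y-)\ge k(y)\ge g'(y+).\]
Just to the right of $y$ we have $s(r)<s(y-)$, and hence $g'(r)\ge g'(y-)\ge k(y)$. So $g'(y+)=k(y)$, and $k'(y+)=-k(y)/y<0$. Therefore $k(r)<k(y)\le g'(r)$ just to the right of $y$. By~\eqref{eq:J}, $J$ strictly increases there, which is a contradiction.

We have shown that $-2\,dr\le ds\le(\omega+\Lambda_0)\,dr$. On $[1,\infty)$ we have $s\le0$, so $g'=1/\eps$ there, and $s\le2$ everywhere. The remaining bounds follow from $g'=1/\max\{s,\eps\}$.
\end{proof}

\subsection{An inequality for a continuum of players}
Suppose that the winner's payment lowers her price $g$ by $b$, and that no other player's payment would have lowered her own price by more. Let $h=g^{-1}$ on $[0,\infty)$, and $h=0$ on the negative numbers. Then a player with budget $y$ has bid at most
\[d(y,b)=y-h(g(y)-b).\]
When she is compensated, her price rises by at most about $p\,\ell(y,b)$, where
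\[\ell(y,b)=g'(y)\,d(y,b).\]
The following lemma says that the winner's decrease outweighs the total increase of the losers. It is the heart of the proof. We write $[b]=\min\{b,b^2\}$.

\begin{lemma}\label{lem:continuum}
For every $b>0$ we have $\int\ell(y,b)\,\omega(y)\,dy\le b-c[b]$.
\end{lemma}
\begin{proof}
Write $\ell=\ell(\cdot,b)$. We have $\omega\,dr=\rho+ds$, and we integrate $\ell$ against each part separately. The substitution $u=g(r)$ gives
\begin{equation}\label{eq:intl}
\int_0^y\ell=\int_{g(y)-b}^{g(y)}h(u)\,du=by-\int_0^bd(y,w)\,dw\qquad\text{and}\qquad y\varphi(y)=\int_0^{g(y)}h(u)\,du .
\end{equation}

\noindent\emph{Step 1: $\int\ell\,d\rho_y\le b$ for every $y\in\supp\pi$.}
Let $\bar\ell$ be the average of $\ell$ over $[0,y]$. By~\eqref{eq:intl}, $\bar\ell\le b$. We have $\int\ell\,d\rho_y=\bar\ell+t(y)(\ell(y)-\bar\ell)$. So we may assume $y<1$, and it suffices to show that $\ell(y)\le\bar\ell$.

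Let $y'=h(g(y)-b)$. As $y$ maximizes $J$, Equation~\eqref{eq:J} gives $g'(y)=\varphi(y)/y$. Together with~\eqref{eq:intl}, this gives
\[\ell(y)=\varphi(y)-\frac{y'}y\varphi(y)\qquad\text{and}\qquad\bar\ell=\varphi(y)-\frac{y'}y\varphi(y').\]
If $y'=0$ we are done. Otherwise we use~\eqref{eq:J} and integrate by parts:
\[
\varphi(y)-\varphi(y')=\int_{y'}^y\frac{J'}{t}=\frac{J(y)-J(y')}{t(y')}+\int_{y'}^y\big(J(y)-J(r)\big)\Big(\frac1t\Big)'(r)\,dr .
\]
This is non-negative, because $y$ maximizes $J$ and $1/t$ is increasing.

\medskip\noindent\emph{Step 2: $\int_0^12(1-r)\ell(r)\,dr\le b-\kappa^2[b]/4$.}
By~\eqref{eq:intl}, the integral equals
\[2\int_0^1\!\int_0^y\ell(r)\,dr\,dy=b-2\int_0^1\!\int_0^bd(y,w)\,dw\,dy .\]
By the first bound in~\eqref{eq:bounds}, and since $\eps\le e^{-M}$, there is a $y_1\in[0,1]$ with $s(y_1)\ge e^{-M}=4\kappa$. As $s'\ge-2$, we have $s\ge2\kappa$ on $[y_1,y_1+\kappa]$. This interval lies in $[0,1]$ because $s(1)\le0$, and $g'\le1/(2\kappa)$ on it. So for $y$ in its right half,
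\[d(y,w)\ge\min\{2\kappa w,\kappa/2\}\ge\tfrac\kappa2\min\{w,1\}.\]
Finally, $\int_0^b\min\{w,1\}\,dw\ge[b]/2$.

\medskip\noindent\emph{Step 3: $\int\ell\,ds\le2\sqrt{\eps(M+1)}\,[b]$.}
Let $S(u)=s(h(u))$ for $u\ge0$. This function is Lipschitz, and it vanishes at $0$ and for large $u$. Also $h'(u)\,a'(S(u))=1$. We integrate by parts and use the concavity of $a$:
\begin{align*}
\int\ell\,ds&=\int_0^\infty\big(h(u)-h(u-b)\big)\,d\,a(S(u))=\int_0^\infty h'(u)\big(a(S(u+b))-a(S(u))\big)\,du\\
&\le\int_0^\infty\big(S(u+b)-S(u)\big)\,du\ \le\ \int_0^bS_-(u)\,du .
\end{align*}
We bound $S_-$ in two ways. If $s(y)=-\xi<0$, then $s(0)=0$ and $s'\ge-2$ give $\int s_-\ge\xi^2/4$. So $S_-\le2\sqrt{\eps(M+1)}$ by~\eqref{eq:bounds}. Also, wherever $S<0$ we have $h'=\eps$ and hence $S'\ge-2\eps$. So $S_-(u)\le2\eps u$. The first bound proves the step for $b\ge1$, and the second for $b\le1$.

\medskip
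Adding up, $\int\ell\,\omega\le b-\big(2c-2\sqrt{\eps(M+1)}\big)[b]$. The lemma follows because $\eps$ is small.
\end{proof}

\subsection{The referee's rule}
We now consider a turn with arbitrary bids $d_i\in[0,x_i]$. Let $D_i=x_i^+-x_i^-=d_i/(1-p)$. Then $x_i^+=x_i+pD_i$ and $D_i\le2$.

We first check that no budget can reach $X$ in this turn. By the definition of $Q$,
\begin{equation}\label{eq:Q}
\frac1{X-r}\le\frac2\delta+\frac{4\eps\,Q(r)}{\delta^2}\qquad\text{for } r\in[0,X).
\end{equation}
By~\eqref{eq:bounds}, $Q(x_i)\le n(M+1)$. As $\eps$ and $p$ are small, this gives $X-x_i>2p$. So $x_i^+<X$ for all $i$.

Let $\bar g(r)$ be the average of $g$ over $[r,r+\sigma]$, and let $\Gamma=\bar g+Q$. The \emph{score} of Player~$i$ is $\Gamma(x_i^+)-\Gamma(x_i^-)$. \emph{The referee selects a player with the highest score.} Let $b$ be this score. If $b=0$, then all bids are $0$ and nothing changes, so we assume $b>0$. Since $\Gamma'\ge1/2$,
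\begin{equation}\label{eq:D}
D_i\le2\min\{b,1\}\qquad\text{for all } i .
\end{equation}

\noindent{\bf From the continuum to $n$ players.}
Let $\Av_i$ denote the average over $y\in[x_i^+,x_i^++\sigma]$. To first order, losing raises $\bar g(x_i)$ by $pD_i\,\Av_ig'$. We call Player~$i$ \emph{endangered} if $x_i^+>1+2\delta$. Only endangered players are affected by the barrier.

\begin{lemma}\label{lem:discrete}
There are numbers $U_i\ge D_i\,\Av_ig'$ such that $p\sum_iU_i\le b-\frac c2[b]$. If $b\le1$, then in addition $U_i\ge b$ for every endangered player.
\end{lemma}
\begin{proof}
For $y\in[x_i^+,x_i^++\sigma]$ let $\gamma_i(y)=g(y)-g(y-D_i)$. Note that $y-D_i\ge0$ and $\Av_i\gamma_i\le b$. Let $\omega^+$ be defined like $\omega$, but for the vector $(x_i^+)$. Then $p\sum_i\Av_i$ is integration against $\omega^+$. By~\eqref{eq:D}, $\|\omega^+-\omega\|_1\le4p\min\{b,1\}/\sigma$. So when we integrate a function that is bounded by a constant times $b$, replacing $\omega^+$ by $\omega$ changes the result by $O(p)[b]$.

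\medskip\noindent\emph{Case 1: each $\gamma_i$ varies by at most $\eta b$ on its interval.}
Let $b'=(1-\eta)b$. We claim that
\begin{equation}\label{eq:point}
D_i\,g'(y)\le\ell(y,b')+(1+2\Lambda D_i)\big(\gamma_i(y)-b'\big)_+ .
\end{equation}
If $\gamma_i(y)\le b'$, then $D_i\le d(y,b')$ and the claim is clear. Otherwise $d'=d(y,b')$ is less than $D_i$, and
\[\gamma_i(y)-b'=\int_{y-D_i}^{y-d'}g'\ \ge\ (D_i-d')\max\{\tfrac12,\ g'(y)-\Lambda D_i\}.\]
This gives $(D_i-d')g'(y)\le(1+2\Lambda D_i)(\gamma_i(y)-b')$, which proves~\eqref{eq:point}.

Next, $\Av_i(\gamma_i-b')_+\le\eta b$. Indeed, if $\gamma_i\ge b'$ on the whole interval, this follows from $\Av_i\gamma_i\le b$. Otherwise $\gamma_i\le b'+\eta b$ on the whole interval, by the assumption of this case. So by~\eqref{eq:D} and~\eqref{eq:point} we may take
\[U_i=\Av_i\,\ell(\cdot,b')+\eta b+4\Lambda\eta[b].\]
We have $\ell(\cdot,b')\le2b/\eps$, so Lemma~\ref{lem:continuum} gives
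\[p\sum_iU_i\le b-\big(c(1-\eta)^2-4\Lambda\eta-O(p)\big)[b]\le b-\tfrac c2[b].\]
Suppose that $b\le1$ and that Player~$i$ is endangered. The function $g$ is linear on $[1,\infty)$, and $g(x_i^+)-g(1)\ge2\delta/\eps>1$. So $\ell(\cdot,b')=b'$ on her interval, and $U_i\ge b$.

\medskip\noindent\emph{Case 2: some $\gamma_i$ varies by more than $\eta b$.}
We show that many players then sit at a sharp concave bend of $g$, which helps the referee. Since $|\gamma_i'|\le1/\eps$, we have $b<\sigma/(\eps\eta)<1$. Since $\gamma_i(y)=\int_0^{D_i}g'(y-w)\,dw$ and $D_i\le2b$, there is an interval $I$ of length at most $\sigma$ at whose endpoints $g'$ differs by more than $\eta/2$. As $g''\le\Lambda$ and $\sigma$ is small, this difference is a decrease.

Let $\mu=\Lambda-g''\ge0$ on $[0,\infty)$, and $\mu=0$ on the negative numbers. Then $\int_I\mu\ge\eta/2$. Let $D=\eps b/2$ and
\[B(y)=\int_0^D(D-w)\,\mu(y-w)\,dw\ \le\ D\Big(\Lambda D+\frac1\eps\Big)\le\Lambda b^2+\frac b2 .\]
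For every player $j$ we take $U_j=b+2\Lambda b^2-\Av_jB$. If $D_j<D$, then $D_j\,\Av_jg'\le b/2\le U_j$. If $D_j\ge D$, then
\[D_j\,g'(y)-\gamma_j(y)=\int_0^{D_j}(D_j-w)\,g''(y-w)\,dw\le2\Lambda b^2-B(y),\]
and averaging gives $D_j\,\Av_jg'\le U_j$. For an endangered player, $B=\Lambda D^2/2$ on her interval, so $U_j\ge b$.

It remains to bound $\int B\omega$ from below. Let $\mu_1=(\mu-2\Lambda)_+$. By Lemma~\ref{lem:regular}, $\mu_1\le\Lambda\omega$. Also $\int_I\mu_1\ge\eta/2-2\Lambda\sigma\ge\eta/4$. Cut $I$ into $N\le1+2\sigma/D$ cells of length at most $D/2$. Since $D<\sigma/(2\eta)$ and $\eta\le1/4$, we have $N\le\sigma/(\eta D)$. We keep only pairs of points in the same cell and use the Cauchy--Schwarz inequality:
\[
\int B\omega\ \ge\ \frac D{2\Lambda}\iint_{0\le y-y'\le D/2}\mu_1(y)\mu_1(y')\,dy\,dy'\ \ge\ \frac D{4\Lambda}\cdot\frac{(\eta/4)^2}N\ \ge\ \frac{\eps^2\eta^3}{256\,\Lambda\sigma}\,b^2 .
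\]
As $\sigma$ is small in terms of $\eps$ and $\eta$, this is at least $(2\Lambda+1)b^2$. Hence $p\sum_jU_j\le b-(1-O(p))b^2\le b-\frac c2[b]$.
\end{proof}

\noindent{\bf Correctness.}
We add the contribution of the barrier and the second-order term of $F$.

\begin{lemma}\label{lem:turn}
The vector $x'$ of budgets after the turn satisfies $\Phi(x')\le\Phi(x)$.
\end{lemma}
\begin{proof}
Let $L_i=\Gamma(x_i^+)-\Gamma(x_i)$. Let $\zeta$ be the change in the tail function $z$ during the turn. It is supported in $[0,2]$, and $|\zeta|\le2p\max_iD_i/\sigma$. The function $a'$ is $\eps^{-2}$-Lipschitz, so
\[F(x',\pi)-F(x,\pi)\le\int g'\zeta+\frac1{2\eps^2}\int\zeta^2 .\]
We have $\int g'\zeta=p\sum_i(\bar g(x_i')-\bar g(x_i))$, and the winner has score $b$. So~\eqref{eq:D} gives
\begin{equation}\label{eq:step}
\Phi(x')-\Phi(x)\le p\Big(\sum_iL_i-b+O(p)[b]\Big).
\end{equation}
The function $\bar g'$ is $1/(\eps\sigma)$-Lipschitz and $\bar g'(x_i^+)=\Av_ig'$. Hence
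\begin{equation}\label{eq:gloss}
\bar g(x_i^+)-\bar g(x_i)\le p\big(U_i+O(p)[b]\big).
\end{equation}
For a player who is not endangered, the left-hand side is $L_i$.

Consider an endangered Player~$i$, and let $T(r)=r/\eps+Q(r)$. The function
\[(X-r)^2\,T'(r)=\max\{(X-r)^2,\delta^2\}/\eps\]
is non-increasing. Let $K\ge\delta^2/\eps$ be its value at $x_i$. Integrating on both sides of $x_i$ gives
\begin{equation}\label{eq:T1}
T(x_i^+)-T(x_i)\le\frac{K\,pD_i}{(X-x_i)(X-x_i^+)},\qquad T(x_i)-T(x_i^-)\ge\frac{K\,d_i}{(X-x_i)(X-x_i^-)} .
\end{equation}
The two right-hand sides sum to $KD_i/\big((X-x_i^-)(X-x_i^+)\big)$. Therefore
\begin{equation}\label{eq:T2}
T(x_i^+)-T(x_i)\le p\Big(1+\frac{d_i}{X-x_i}\Big)\big(T(x_i^+)-T(x_i^-)\big).
\end{equation}

Suppose $b\le1$. As $\Gamma(x_i^+)-\Gamma(1)\ge2\delta/\eps>1$, we have $x_i^-\ge1$. On $[1,X)$ the functions $\Gamma$ and $T$ differ by a constant. So the second bound in~\eqref{eq:T1} gives $d_i/(X-x_i)\le\eps b/\delta^2$. Now~\eqref{eq:T2} and $U_i\ge b$ give
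\[L_i\le pb\big(1+\eps b/\delta^2\big)\le p\big(U_i+\eps[b]/\delta^2\big).\]

Suppose $b>1$. We have $\bar g(x_i^+)-\bar g(x_i^-)\ge\min\{D_i,2\delta\}/\eps\ge\delta D_i/\eps$, and hence $T(x_i^+)-T(x_i^-)\le b/\delta$. By~\eqref{eq:T2} and~\eqref{eq:Q},
\[Q(x_i^+)-Q(x_i)\le T(x_i^+)-T(x_i)\le\frac{pb}\delta\Big(1+\frac4\delta+\frac{8\eps\,Q(x_i)}{\delta^2}\Big).\]
Endangered players have $x_i>1+\delta$. By~\eqref{eq:bounds} we have $\int_1^\infty z\le\eps(M+1)$, so they form at most a fraction $\eps(M+1)/\delta$ of all players. Using~\eqref{eq:bounds} once more, the total increase of $Q$ over these players is at most $C_q\eps b$, where $C_q\ge\delta^{-2}$ depends only on $q$. Their increase in $\bar g$ is bounded by~\eqref{eq:gloss}.

In both cases, Lemma~\ref{lem:discrete} gives
\[\sum_iL_i\le p\sum_iU_i+\big(C_q\eps+O(p)\big)[b]\le b-\Big(\frac c2-C_q\eps-O(p)\Big)[b].\]
The constant $c$ depends only on $q$, and $\eps$ and $p$ are small. So the right-hand side of~\eqref{eq:step} is negative.
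\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By Lemmas~\ref{lem:start} and~\ref{lem:turn}, the referee's rule keeps the budgets in $[0,X)^n$, with $\Phi\le M$, forever. Dividing all budgets and bids by $X$ shows that $q$ is safe. Now apply Proposition~\ref{prop:safe}.
\end{proof}

\subsection{Remarks}\label{sec:remarks}
\subsubsection{Independent synthesis for many objectives}
The strategies that we construct win against all behaviors of the other players, so they can be played together. This extends the two-policy composition of~\cite{AMS24} to any number of policies, under a condition that each policy can check on its own.

\begin{corollary}\label{cor:joint}
Let $O_1,\dots,O_n$ be Borel objectives on a graph of finite out-degree, with $\Risk_n(O_i)<1/5$ for every $i$. Then some path satisfies all of them. Such a path is produced by $n$ bidding strategies, each of which is designed without knowledge of the other objectives. For every $q<1/e$ and all sufficiently large $n$, the same holds with $q$ in place of $1/5$.
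\end{corollary}

Quantitative objectives are covered by taking level sets. If a player can make a Borel payoff at least $\xi$ with probability above $4/5$ in the random-turn game, then she can force a payoff of at least $\xi$ by bidding.

\subsubsection{Allocating goods}
Suppose that in each turn the mover assigns the next good on a finite list to one of the players. Let a player have a monotone valuation. Her \emph{$q$-quantile share}~\cite{BFHN24} is the largest $\xi$ such that a random bundle, which contains each good independently with probability $1/n$, is worth less than $\xi$ with probability below $q$. Receiving this share is an objective of risk below $q$. So under the mechanisms of Theorem~\ref{thm:fifth} she can secure her $1/5$-quantile share. Under those of Theorem~\ref{thm:limit} she can secure her $q$-quantile share, for $q<1/e$ and large $n$. In particular, allocations exist that give all players these shares. What bidding adds to existence is that the goods are assigned one at a time, that no player reports a valuation, and that each player's guarantee is independent of how the others behave.

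\subsubsection{Strategy complexity}
A player needs no information about the budgets of the others. Under taxed bidding, her bid is determined by her own budget and by $f^-$, through the explicit function $h$. Under compensated bidding she bids $f-f^-$, which does not even depend on her own budget. For a safety objective, $f$ can be taken to be the risk from the current vertex, and the latter strategy is then memoryless.

\section{Discussion and Future Directions}
We asked to what extent bidding can replace a uniformly random scheduler when there are $n$ players of equal standing. The flat-rate rules tolerate only risk $O(1/n)$. Taxed bidding with a suitable schedule tolerates risk $1/5$ for every $n$, and the best possible constant tends to $1/e$. For a large population, then, no graph game is substantially worse than $n$ players competing for $n-1$ moves. Unlike the two-player connection, ours is one-sided: a player may be able to force some objectives of larger risk.

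Several questions remain. Proposition~\ref{prop:safe} characterizes $q_n$ for every $n$, and our bounds give $q_2=1/2$, but we do not know whether $q_n=(1-1/n)^{n-1}$ for any $n\ge3$. We have not tried to optimize $n_0$ in Theorem~\ref{thm:limit}, and the referee there solves a convex program in every turn. It would be good to have a rule as simple as the progressive tax that reaches $1/e$. Finally, one may give the players unequal weights $p_1,\dots,p_n$ that sum to $1$, and measure the risk of Player~$i$ in the random-turn game with bias $p_i$. We leave open whether a constant risk can be tolerated for all such weights.

\end{document}
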